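# Quantum gradient descent needs exponentially many queries, even for strongly convex polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum versions of gradient descent and Newton's method keep the iterate in the amplitudes of a quantum state. Their cost is polylogarithmic in the dimension but exponential in the number of iterations. We prove that no quantum algorithm avoids the exponential, even for strongly convex problems. Consider a real homogeneous polynomial on the unit sphere with condition number $\kappa$ on a fixed cap that contains both the initial guess and the global minimizer. Let its degree and coefficient norm be at most $\Lambda$, where $\Lambda$ exceeds a fixed power of $\kappa$. Then preparing the minimizer to constant accuracy takes $\Lambda^{\Theta(\sqrt\kappa)}$ queries to a block encoding of the coefficients. The exponent is the iteration count of Nesterov's method. An exponential lower bound also holds for sparse coefficients given by classical oracles. The hard instances have contracting gradient flows, so the obstruction is not sensitivity to initial conditions. It is a hidden conservation law.

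## 1. Introduction

A quantum computer can minimize a strongly convex quadratic function of $N$ variables in time polynomial in the condition number and in $\log N$, provided that the answer is returned as a quantum state [1]. Many applications in optimization and machine learning would need the same for objectives that are not quadratic.

Rebentrost, Schuld, Wossnig, Petruccione and Lloyd [2] gave quantum gradient descent and Newton algorithms for sparse real polynomials on the unit sphere. As in the earlier scheme of Leyton and Osborne [3], each iterate is built from several copies of the previous one. The cost is therefore exponential in the number of iterations. Block encodings improve the base of the exponential [4, 5], and Newton's method gives a good dependence on the accuracy once quadratic convergence has set in [5]. The exponential can be removed for affine gradients [6] and for weak nonlinearities dominated by dissipation [7].

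The known lower bounds for nonlinear problems in this encoding use dynamics that pull nearby states apart [7–12]. They do not apply to convex minimization, where gradient descent brings nearby states together. The same is true of the QMA-hardness noted in [2], which concerns general instances. Lower bounds for convex optimization with evaluation oracles and classical output [13, 14] belong to a different model and are polynomial. These results leave open whether strong convexity permits a nonlinear analogue of [1].

In this work we show that it does not, and we determine the exponent. Up to constant factors, the logarithm of the quantum query complexity is the number of accelerated gradient steps times the logarithm of the cost of one step. The lower bound holds for all quantum algorithms, whether or not they follow a descent path. The degree of our hard polynomials grows polynomially with the condition number. The case of fixed degree remains open.

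The input hides random real unit vectors $e_0,e_1,\dots$. It allows the preparation of $e_0$ and of the products $e_{i-1}\otimes e_{i-1}\otimes e_i$. Multiplying each $e_i$ by the phase $\exp(\mathrm i\theta(-2)^i)$ leaves the products unchanged and rotates $e_0$ by $\theta$. An algorithm with few queries nearly respects this symmetry, although the input is real. It cannot prepare a superposition of vectors whose charges under the symmetry are exponentially far apart.

The main work is to make such a superposition the minimizer of a convex polynomial that respects the symmetry. Convexity forbids amplification, so a signal must pass through many scales of charge with almost no loss. We spread each scale over many coordinates, any small fraction of which generates all nearby charges.

Several ingredients are borrowed. The chain of scales is modeled on Nesterov's worst-case quadratic [15]. Charges and phase references come from the theory of superselection rules [16], and random sign states are known to resemble complex random states [17]. The query argument purifies the oracle as in [18, 19]. We also use state preparation from sign oracles, in the spirit of [20], and the circuit-to-Hamiltonian construction [21].

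## 2. Problem statement

### 2.1 Strongly convex polynomials on the sphere

As in [2], the objective is
$$f(x)=(x^{\otimes p})^{\mathsf T}A\,x^{\otimes p},\qquad x\in\mathbb R^N,\quad \|x\|=1,$$
where $A$ is real and symmetric with $\|A\|\le\Lambda$. Primes and dots denote derivatives along unit-speed great circles. Bernstein's inequality says that a trigonometric polynomial of degree $d$ bounded by $1$ has second derivative at most $d^2$. In particular, $|f''|\le4p^2\Lambda$.

**Problem 1.** Let the initial guess $x^{(0)}$ be the first basis vector, and let $\mathcal C$ be the cap of angular radius $1/20$ around it. It is promised that

1. $1\le f''\le\kappa$ at every point of $\mathcal C$, in every direction;
2. a global minimizer $x^*$ of $f$ on the sphere lies within angle $1/50$ of $x^{(0)}$.

Prepare a state within trace distance $10^{-3}$ of $|x^*\rangle$.

Adding $2p\Lambda$ times the identity to $A$ changes $f$ by a constant on the sphere and makes it convex on all of $\mathbb R^N$. Thus Problem 1 is a special case of the problem posed in [2].

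### 2.2 Data input model

We consider two forms of access. The first is the one used in [2].

**Oracle 1 (Sparse access).** The matrix $A$ has at most $s_A$ nonzero entries per row. Their positions and values can be queried in superposition.

**Oracle 2 (Block encoding).** A unitary with top-left block $A/\Lambda$ is given, together with its inverse and controlled versions.

**Result 1 (Sparse polynomials).** There are constants $C$ and $T_0$ with the following property. For every even $T\ge T_0$ and every power of two $B\ge T$, Problem 1 with $p,s_A,\Lambda,\kappa,\log N\le B^C$ requires at least $B^{T/5}$ queries to Oracle 1.

For $B<2T$, all parameters are polynomial in $T$ and the cost is $T^{\Omega(T)}$. No algorithm is therefore polynomial in $p,s_A,\Lambda,\kappa$ and $\log N$.

**Result 2 (Optimal exponent).** There are constants $C$ and $\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ and $\Lambda\ge\kappa^C$, the query complexity of Problem 1 with $p\le\Lambda$ and Oracle 2 is
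$$\Lambda^{\Theta(\sqrt\kappa)}.$$
The lower bound already holds with $\log N=O(\kappa\log^2\Lambda)$.

## 3. Accelerated quantum gradient descent

The upper bound combines acceleration with amplified encodings of the kind used in [4, 5].

**Result 3 (Upper bound).** If $p\Lambda\ge2$, Problem 1 can be solved with $(p\Lambda)^{O(\sqrt\kappa)}$ queries to Oracle 2.

We may assume $\kappa\le4p^2\Lambda$. For $z\perp x^{(0)}$ with $\|z\|\le r=\tan(1/20)$, put
$$x(z)=\frac{x^{(0)}+z}{\sqrt{1+\|z\|^2}},\qquad g_c(z)=\sqrt{1+\|z\|^2}\,\big(f(x(z))-c\big).$$
Here $c\in[f^*-\kappa,f^*]$ and $f^*=f(x^*)$. The function $g_c$ is the restriction to a plane of the degree-one homogeneous extension of $f-c$. At a unit vector, this extension has Hessian zero in the radial direction and $f''+f-c$ in tangent directions. Hence $g_c$ is convex, with Hessian at most $3\kappa$. Moreover,
$$f(x(z))-c\le g_c(z),\qquad f^*-c\le\min g_c\le(1+r^2)(f^*-c).$$

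For a convex function with $L$-Lipschitz gradient on a ball of radius $r$, the accelerated method of [22] has error $O(Lr^2/m^2)$ after $m$ steps. It evaluates gradients only inside the ball. So $O(\sqrt\kappa)$ steps minimize $g_c$ to within $\epsilon_0=10^{-8}$.

Start with an estimate of $f(x^{(0)})-\kappa/2$ as $c$. Use the accelerated method to find a number $v\in[\min g_c-2\epsilon_0,\min g_c]$, and replace $c$ by $c+v/2$. The gap $f^*-c$ stays nonnegative and becomes at most half its old value plus $\epsilon_0$. After $O(\log 2\kappa)$ rounds it is at most $3\epsilon_0$. A last run then gives $f(x(z))-f^*\le2\epsilon_0$, so $x(z)$ is within $2\cdot10^{-4}$ of $x^*$. Only the classical number $c$ passes between rounds, so their costs add.

Within a round, represent each iterate $z$ by a circuit that prepares $x(z)$. With $2p-1$ uses of this circuit and one query, we can block-encode $\nabla f(x(z))$ with normalization $2p\Lambda$ [23]. Each new iterate is a linear combination of such a gradient, earlier iterates and $x^{(0)}$. Its coefficients are Lipschitz functions of inner products, with all bounds $(p\Lambda)^{O(1)}$.

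Estimate these inner products by sampling and fix the estimates in the circuit. Amplitude amplification [24] then prepares the new unit vector. Each step multiplies the circuit size and the accumulated error by $(p\Lambda)^{O(1)}$. It suffices to make every estimate to accuracy $(p\Lambda)^{-O(\sqrt\kappa)}$, which proves Result 3.

## 4. The hard instances

Fix $T$ and $B$ as in Result 1. Logarithms are to base two. We write $\mathrm{poly}$ for $B^{O(1)}$, with an exponent independent of $T$. The notation $o(1)$ refers to $T\to\infty$, uniformly in $B\ge T$. The constant $T_0$ is chosen last. Set
$$\alpha=\frac1{100},\quad \mu=\frac1{100T^2},\quad \varepsilon=T^{-4},\quad n_0=2T\log B,\quad n=\frac{n_0}{\varepsilon^2},$$
$$\eta=\frac{T^{-4}}n,\qquad J=T\log B+2,\qquad D=B^{2T}.$$

### 4.1 Hidden vectors and charges

Let $X_{i,j}$ be independent uniform signs, for $0\le i\le J$ and $j\in\mathbb F_2^{\log D}$. The hidden vectors are $e_i=D^{-1/2}\sum_jX_{i,j}|j\rangle$.

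A *type* is a vector $\tau=(\tau_0,\dots,\tau_J)$ of nonnegative integers. Its *charge* is $q(\tau)=\sum_i(-2)^i\tau_i$, and we extend this formula to all integer vectors. The variable $x$ lives in a direct sum $\mathcal H=\bigoplus_c\mathcal H_c$ over labels $c$. Each label has a type $\tau_c$, a block and a unit vector:
$$\mathcal H_c=\bigotimes_i(\mathbb R^D)^{\otimes\tau_{c,i}},\qquad E_c=\bigotimes_ie_i^{\otimes\tau_{c,i}}\in\mathcal H_c .$$
There are two kinds of labels.

- The *reference labels* are $0,0',w_0,\dots,w_J$. The first two have type zero and one-dimensional blocks, and $x^{(0)}=E_0$. The others have $E_{w_0}=e_0$ and $E_{w_i}=e_{i-1}\otimes e_{i-1}\otimes e_i$ for $i\ge1$. Thus $w_0$ has charge one, and the other reference labels have charge zero.
- The *chain labels* form levels $L_1,\dots,L_T$ of $n$ labels each. A label $a\in L_t$ carries an integer $q_a\in[B^t,2B^t)$. Its type is twice the vector of digits of $q_a$ in base $-2$, so its charge is $2q_a$.

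Note that $\log\dim\mathcal H=O(T^2\log^2B)$. We fix the integers $q_a$ by the following lemma, proved in Appendix A.

**Lemma 1.** The $q_a$ can be chosen so that the following holds for every $t$ and every set $S\subset L_t$ of $n_0$ labels. Each integer $\Delta$ with $|\Delta|\le4B^{t+1}$ can be written as
$$\Delta=m+\sum_{a\in S}m_aq_a$$
with integers $|m|,|m_a|\le\mathrm{poly}$.

Let $\omega=\omega_0\big(E_0+B^{-1}\sum_cE_c\big)$, where the sum runs over the other reference labels and $\omega_0>0$ normalizes the vector. Then $\|\omega-E_0\|=o(1)$. Let $\mathcal V$ be the span of $\omega$ and the chain vectors $E_a$, with projector $\Pi$. Define the isometry
$$Rx=\Pi x\oplus(1-\Pi)x\in\mathcal H\oplus\mathcal H .$$

### 4.2 The classical input

The coefficients of our polynomials will be computed from a string $\beta$ of signs. For $\ell=(0,j)$, put $g_\ell=X_{0,j}$. For $\ell=(i,r,r',r'')$ with $i\ge1$ and $r,r',r''\in\mathbb F_2^{\log D}$, put
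$$g_\ell=D^{-1/2}\sum_j(-1)^{r\cdot j}X_{i-1,j}\,X_{i-1,j+r'}\,X_{i,j+r''}\tag{1}$$
if $r'\ne0$, and $g_\ell=0$ otherwise. For each $\ell$, the string contains $D$ signs $\beta_{\ell,z}$. Given $X$, they are all independent, with mean $\sin(\gamma g_\ell)$ for a parameter $\gamma\le1/B$.

The next two lemmas describe what can and cannot be done with $\beta$. They are proved in Appendix C.

**Lemma 2.** For each $\zeta=1/\mathrm{poly}$ there are $\gamma=1/\mathrm{poly}$ and a circuit $V=V_G\cdots V_1$, with $G=\mathrm{poly}$ gates on $\mathrm{poly}$ qubits, such that the following holds with probability $1-o(1)$. For all unit $x\in\mathcal H$, the circuit maps $x$ to within $\zeta$ of
$$\Pi x\otimes|0\rangle+(1-\Pi)x\otimes|1\rangle,$$
with all further ancillas starting and ending at zero. Each gate is either a fixed real orthogonal matrix with $O(1)$ nonzero entries per row and column, or a query. A query is diagonal, and each of its diagonal entries is $1$ or a sign of $\beta$.

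**Lemma 3.** Let a quantum algorithm make at most $B^{T/4}$ queries to $\beta$ and output a state $\varrho$. Then every label $a\in L_t$ with $t>T/2$ satisfies
$$\big|\mathbb E_{X,\beta}\langle E_a|\varrho|E_0\rangle\big|=O(B^{-T/8}).$$

### 4.3 A convex chain

We first construct a smooth objective whose minimizer has the coherence that Lemma 3 forbids. Write $u_0=\langle\omega,x\rangle$, $u_a=\langle E_a,x\rangle$ and $\rho(x)=\|x\|^2-u_0^2$. Define
$$Y_0=\frac{\alpha u_0}{\sqrt T},\qquad Y_t=\frac1{\sqrt n}\sum_{a\in L_t}u_a,\qquad Z_t=\frac1n\sum_{a\in L_t}\sqrt{nu_a^2+\varepsilon^2}.$$
The function $Z_t$ is convex and satisfies $Z_t\ge|Y_t|$, $\|\nabla Z_t\|\le1$ and $\|\nabla^2Z_t\|\le1/\varepsilon$. Put $d_t=Y_t-Y_{t-1}$ and, for $t\ge2$, $\sigma_t=(Z_{t-1}+Z_t)/\varepsilon$.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,8]$ and to $1$ on $[9,\infty)$. Fix a smooth convex function $\psi$ that vanishes on $(-\infty,7]$, is affine on $[10,\infty)$, and satisfies
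$$\frac{d^2\psi}{d\sigma^2}\ge81\left(8\Big(\frac{d\chi}{d\sigma}\Big)^2+\Big|\frac{d^2(\chi^2)}{d\sigma^2}\Big|\right).\tag{2}$$
The links of the chain are
$$\phi_1=d_1^2,\qquad \phi_t=d_t^2\,\chi(\sigma_t)^2+\varepsilon^2\psi(\sigma_t)\quad(t\ge2).$$
The objective is
$$F=W\cdot\Big(\sum_{t=1}^T\phi_t+\mu\rho\Big),\qquad W=1+4\rho .$$
The cutoff $\chi$ switches a link off unless one of its two levels has many nonzero coordinates. The term $\psi$ restores convexity at a small cost in energy. The weight $W$ compensates for the curvature of the sphere.

**Lemma 4.** On the unit sphere:

(a) $\mu/2\le F''\le O(1)$ wherever $\rho\le1/100$.

(b) Some $\tilde x\in\mathcal V$ has $F(\tilde x)\le1.1\mu\alpha^2$.

(c) If $F(x)\le2\mu\alpha^2$ and $u_0\ge0$, then $\rho(x)\le2\alpha^2$ and $Y_t\ge0.8\alpha/\sqrt T$ for all $t$.

*Proof.* For $t\ge2$, regard $\phi_t$ as a function of $d=d_t$ and $m=\varepsilon\sigma_t$, so that $|d|\le m$. With subscripts denoting derivatives, its Hessian is
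$$\begin{pmatrix}2\chi^2&4(d/\varepsilon)\chi\chi_\sigma\\[2pt]4(d/\varepsilon)\chi\chi_\sigma&(d/\varepsilon)^2(\chi^2)_{\sigma\sigma}+\psi_{\sigma\sigma}\end{pmatrix}.$$
Wherever $\chi$ varies we have $|d|/\varepsilon\le9$. So the matrix is bounded, and it is positive semidefinite by (2). Also $0\le\partial_m\phi_t\le O(\varepsilon)$. Since $m$ is convex in $x$ and $d$ is linear, $0\preceq\nabla^2\phi_t\preceq O(1)$. Each chain coordinate occurs in at most two links. The value, gradient and Hessian of $\sum_t\phi_t$ are therefore $O(1)$, which gives the upper bound in (a).

Where $\rho\le1/100$, the inequality $u_0^2+\dot u_0^2\le1$ gives $|\dot u_0|\le1/10$. Hence $1\le W\le1.04$, $|W'|\le0.8$ and $W''\ge7.8$. For any linear form $l$,
$$(Wl^2)''=2W\dot l^2+(W''-2W)l^2+4W'l\dot l\ \ge\ l^2+\dot l^2 .$$
Consequently, every positive semidefinite quadratic form $\mathcal Q$ satisfies
$$(W\mathcal Q)''\ge\mathcal Q(x)+\mathcal Q(\dot x).\tag{3}$$
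For $\mathcal Q=\rho$, the right side is at least $1$.

Near a given point, and for $t\ge2$, split $\phi_t$ into a quadratic form and a remainder. Take the form to be $d_t^2$ if $\sigma_t>9$ at that point, and zero otherwise. In both cases the remainder has value and gradient $O(\varepsilon)$, and a positive semidefinite Hessian. With (3), this gives $(W\phi_t)''\ge-O(\varepsilon)$. The first link is covered by (3) directly. Thus $F''\ge\mu-O(T\varepsilon)\ge\mu/2$.

For (b), take the unit vector in $\mathcal V$ with $u_0>0$ and all $u_a=Y_0/\sqrt n$. Then every $d_t$ vanishes and $\rho\le\alpha^2$. So $F\le(1+4\alpha^2)(\mu\alpha^2+O(T\varepsilon))$.

For (c), the bound on $\rho$ follows from $F\ge\mu\rho$. Since $d_t^2\le\phi_t+81\varepsilon^2$, we have $\sum_td_t^2\le3\mu\alpha^2$. Therefore $|Y_t-Y_0|\le\alpha\sqrt{3T\mu}\le0.18\alpha/\sqrt T$. ∎

Define the unit vector $\bar E=(nT/2)^{-1/2}\sum_{t>T/2}\sum_{a\in L_t}E_a$. By (c), every unit vector $x^*$ within $o(1)$ of a point satisfying the hypotheses of (c) obeys
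$$\angle(x^*,E_0)\le\frac1{50},\qquad\langle E_0,x^*\rangle\langle\bar E,x^*\rangle\ge\frac\alpha2.\tag{4}$$

### 4.4 From the chain to a polynomial

The function $F$ contains products $u_au_b$ of coordinates with different charges. Such a product appears to require knowledge of the hidden vectors. The next lemma, proved in Appendix B, shows that a fixed sparse matrix suffices.

**Lemma 5.** There are $p=\mathrm{poly}$ and a real symmetric matrix $A_0$ on $(\mathcal H\oplus\mathcal H)^{\otimes p}$ with the following properties. It is independent of $X$ and $\beta$, and its sparsity and norm are $\mathrm{poly}$. Let $f_0$ be its polynomial and put $f_1(x)=f_0(Rx)$. Then, on the unit sphere,

- $|f_1-F|\le\eta$ and $|f_1''-F''|\le\eta$ wherever $\rho\le1/100$;
- $f_1\ge\min(F,1)-\eta$ everywhere.

### 4.5 The block-encoded instance

The circuit of Lemma 2 block-encodes a real contraction $\tilde R$ with $\|\tilde R-R\|\le\zeta$. Take
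$$A=\frac4\mu\,(\tilde R^{\otimes p})^{\mathsf T}A_0\,\tilde R^{\otimes p}.$$
A block encoding of $A$ with normalization $\mathrm{poly}$ costs $\mathrm{poly}$ queries to $\beta$.

Choose $\zeta=1/\mathrm{poly}$ so that $8p^3\zeta\|A_0\|\le\eta$. By Bernstein's inequality, $\mu f/4$ and its second derivatives are within $\eta$ of those of $f_1$. The cap $\mathcal C$ lies in the region $\rho\le1/100$. So Lemmas 4(a) and 5 give $1\le f''\le O(T^2)$ on $\mathcal C$.

Comparison with $\tilde x$ shows that a global minimizer has $F(x^*)\le1.1\mu\alpha^2+4\eta\le2\mu\alpha^2$. Since $f$ is even, we may choose $u_0\ge0$. Then (4) holds, and we have an instance of Problem 1 with $\kappa=O(T^2)$.

### 4.6 The sparse instance

Here we use $A_0$ directly and confine the variable to $\mathcal V$ by a penalty. Enlarge the variable to $x=(x_{\mathcal H},y_1,\dots,y_G)$, where each $y_j$ is a vector in the state space of the circuit $V$. Put $\lambda=\zeta/\sqrt G$ and let $y_0=\lambda x_{\mathcal H}$, with ancillas at zero. Let $\Pi_1$ project onto the value $1$ of the flag qubit in Lemma 2. Define
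$$\mathcal L(x)=\frac{18}{\lambda^2}\Big(G^2\sum_{j=1}^G\|y_j-V_jy_{j-1}\|^2+\|\Pi_1y_G\|^2\Big).$$

Let $x$ be a unit vector and put $l=\sqrt{\mathcal L(x)/18}$. Each $y_j$ is within $\lambda l/\sqrt G$ of $V_j\cdots V_1y_0$. It follows that $\|(y_1,\dots,y_G)\|\le\zeta+l$ and $\|(1-\Pi)x_{\mathcal H}\|\le\zeta+2l$. For $\zeta\le1/18$ we obtain
$$\mathcal L(x)\ge\operatorname{dist}(x,\mathcal V)^2-\zeta.\tag{5}$$
Conversely, setting $y_j=V_j\cdots V_1y_0$ and normalizing moves any unit vector of $\mathcal V$ by at most $2\zeta$ and gives $\mathcal L\le\zeta$.

Regard $f_0$ as a function of $x_{\mathcal H}$, placed in the first summand of $\mathcal H\oplus\mathcal H$. On $\mathcal V$ it equals $f_1$. Let $W_0=5\|x\|^2-4\langle E_0,x\rangle^2$, and take
$$f=\frac4\mu\,\hat f,\qquad\hat f=f_0+K\,W_0\,\mathcal L\,\|x\|^{2p-4}.$$

We now choose $K$ and $\zeta$. Both $f_0$ and $f_0''$, the latter as a function of the orthonormal pair $(x,\dot x)$, have size and Lipschitz constant $O(p^3\|A_0\|)$. This bound does not depend on $\zeta$. Let $\Gamma\ge1$ be a sufficiently large constant multiple of it, and set
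$$K=\Gamma^2/\eta,\qquad\zeta=\eta/K .$$

Let $x\in\mathcal C$ and put $\delta^2=\operatorname{dist}(x,\mathcal V)^2+\operatorname{dist}(\dot x,\mathcal V)^2$. If $\delta$ is below a small constant, there is an orthonormal pair in $\mathcal V$ within $O(\delta)$ of $(x,\dot x)$, and its base point has $\rho\le1/100$. Hence $f_0''\ge\mu/2-\eta-\Gamma\delta$. For larger $\delta$ this inequality is trivial. Inequality (3) also holds with $E_0$ in place of $\omega$. Together with (5), it gives
$$\hat f''\ge\frac\mu2-\eta-\Gamma\delta+K(\delta^2-2\zeta)\ge\frac\mu2-4\eta\ge\frac\mu4 .$$

To locate the minimizer, let $x$ be any unit vector, $\delta$ its distance from $\mathcal V$, and $\bar x$ a nearest unit vector in $\mathcal V$. Then
$$\hat f(x)\ge\min(F(\bar x),1)+K\delta^2/2-3\eta .$$
The lift of $\tilde x$ has $\hat f\le1.1\mu\alpha^2+O(\eta)$. A global minimizer therefore has $F(\bar x)\le2\mu\alpha^2$ and $\delta=o(1)$. After a choice of sign it satisfies (4).

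The matrix of $\hat f$ is $A_0+K\,W_0\otimes\mathcal L\otimes I^{\otimes(p-2)}$, where each quadratic form is identified with its matrix. Its sparsity and norm are $\mathrm{poly}$. The string $\beta$ enters only through the off-diagonal blocks of $\mathcal L$. These involve a coordinate of some $y_j$, where $A_0$ vanishes. So the positions of the nonzero entries are fixed, and each value depends on at most one sign of $\beta$. A call to Oracle 1 costs $O(1)$ queries to $\beta$.

### 4.7 The query bound

Suppose an algorithm solves either family with at most $B^{T/5}$ oracle calls. It then makes at most $B^{T/4}$ queries to $\beta$. Consider the observable
$$O=|E_0\rangle\langle\bar E|+|\bar E\rangle\langle E_0|,$$
which has norm one. The instance satisfies the promise with probability $1-o(1)$. By (4) and the accuracy of the algorithm,
$$\mathbb E\operatorname{tr}(\varrho O)\ge10^{-2}-2\cdot10^{-3}-o(1).$$
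But Lemma 3 gives $|\mathbb E\operatorname{tr}(\varrho O)|=O(\sqrt{nT}\,B^{-T/8})=o(1)$. This contradiction proves Result 1.

For Result 2, choose $T$ to be a small constant multiple of $\sqrt\kappa$ and $B$ to be a small fixed power of $\Lambda$, rounded appropriately. The hypothesis $\Lambda\ge\kappa^C$ ensures $B\ge T$. The instance of Section 4.5 then needs $B^{T/5}=\Lambda^{\Omega(\sqrt\kappa)}$ queries. Result 3 gives the matching upper bound.

## 5. Single coordinates and gradient flows

The difficulty remains when only one bit of the solution is requested.

**Result 4 (A single coordinate).** In the setting of Result 2, there are instances in which a fixed coordinate of $x^*$ has modulus at least $\Lambda^{-O(1)}$. Finding its sign with probability $2/3$ requires $\Lambda^{\Omega(\sqrt\kappa)}$ queries.

Put $i_*=T\log B$. For one label $a_*\in L_T$, change $q_{a_*}$ to $B^T=(-2)^{i_*}$, so that $E_{a_*}=e_{i_*}\otimes e_{i_*}$. This does not affect Lemma 5, whose proof finds more than $2n_0$ usable labels in a level and needs only $n_0$.

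The minimizer of $F$ with $u_0>0$ is unique by Lemma 4. By symmetry, its coordinates are constant on each level, so it has $u_{a_*}\ge0.8\alpha/\sqrt{nT}$. The minimizer of Section 4.5 lies within $O(\sqrt{\eta/\mu})=O(1/(T\sqrt n))$ of it. Hence that minimizer has $u_{a_*}\ge1/\mathrm{poly}$.

Choose a uniform sign $\varsigma$. Extend $\beta$ as in Section 4.2, using the additional functions
$$g_\ell=\varsigma D^{-1/2}\sum_j(-1)^{r\cdot j}X_{i_*,j}X_{i_*,j+r'}\qquad(r'\ne0).\tag{6}$$
These are sums of independent terms and have bounded sixth moments. As in Appendix C, the new signs allow the preparation of $\varsigma E_{a_*}$. Add a basis vector $v$ to $\mathcal H$, and precede $\tilde R$ by the reflection that exchanges $v$ and $\varsigma E_{a_*}$. The $v$-coordinate of the new minimizer is $\varsigma u_{a_*}$. The last paragraph of Appendix C shows that $B^{T/4}$ queries cannot determine $\varsigma$. This proves Result 4.

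**Result 5 (Contracting flows).** The lower bounds of Results 1 and 2 also apply to preparing the solution at time $4$ of the gradient flow $\dot x=-\operatorname{grad}f(x)$, started at $x^{(0)}$, to trace distance $5\cdot10^{-4}$.

Indeed, the ball of radius $1/50$ around $x^*$ lies in $\mathcal C$ and is invariant under the flow. The distance between any two trajectories in it decays at least as fast as $e^{-t}$. At time $4$ the solution is within $e^{-4}/50<4\cdot10^{-4}$ of $x^*$.

## 6. Discussion and conclusion

The exponential cost in [2] is a property of the optimization problem. It persists with a warm start, a classical input, constant target accuracy and a strongly convex landscape. In the block-encoding model, running accelerated descent on copies of the iterate is optimal up to a constant factor in the exponent.

The result also limits what stability can guarantee for quantum simulation of nonlinear dynamics. Our flows damp every real perturbation. The perturbation that defeats a quantum algorithm is a complex rotation of the hidden vectors, and convexity over the reals places no constraint on it.

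Three limitations remain. The bounds are query bounds and do not establish hardness for explicit circuits. The exponent $\sqrt\kappa$ is shown to be optimal only for block encodings, because the penalty in Section 4.6 increases the condition number polynomially. Finally, the degree grows with $\kappa$. Our results do not decide whether strongly convex real polynomials of a fixed degree can be minimized with polynomially many queries.

## Appendix A. Choosing the charges

*Proof of Lemma 1.* Fix $t$. Put $H=B^t$, $M=1300Bn$ and $\theta_0=1/(32BH)$. Choose the $q_a$ independently and uniformly from the integers in $[H,2H)$. Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer.

Let $\theta\in[\theta_0,1/M]$. The range of $q_a\theta$ meets at most $H\theta+2$ of the intervals on which $\|\cdot\|_{\mathbb Z}\le2/M$. Each such interval accounts for at most $5/(M\theta)$ values of $q_a$. So
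$$\Pr\big(\|q_a\theta\|_{\mathbb Z}\le2/M\big)\le\frac5M\Big(1+\frac2{H\theta}\Big)\le\frac1{4n}.$$
Take a grid of spacing $1/(2HM)$ in $[\theta_0,1/M]$. It has at most $3H$ points. The probability that $n_0/2$ labels satisfy this event at a common grid point is at most $3H\,2^{-n_0}<1$. We can therefore fix the $q_a$ so that, for every $\theta\in[\theta_0,1/M]$, fewer than $n_0/2$ labels have $\|q_a\theta\|_{\mathbb Z}\le1/M$.

Now fix $S$ and $\Delta$. Let each $m_a$ be the difference of two independent uniform elements of $\{1,\dots,M\}$. Let $m$ be a sum of $n_0$ further independent differences of this kind. One difference has characteristic function
$$\Phi(\theta)=\Big(\frac{\sin\pi M\theta}{M\sin\pi\theta}\Big)^2 ,$$
which lies in $[0,1]$ and is at most $1/4$ when $\|\theta\|_{\mathbb Z}\ge1/M$. For $\Sigma=m+\sum_{a\in S}m_aq_a$, we have
$$\Pr(\Sigma=\Delta)=\int_{-1/2}^{1/2}\Phi(\theta)^{n_0}\prod_{a\in S}\Phi(q_a\theta)\,\cos(2\pi\Delta\theta)\,d\theta .$$

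For $|\theta|\ge\theta_0$, the integrand has modulus at most $2^{-n_0}=B^{-2T}$. For $|\theta|\le\theta_0$, it is nonnegative. It also equals $\mathbb E\cos(2\pi\theta(\Sigma-\Delta))$, and $|\Sigma-\Delta|\le4n_0MH$. So it is at least $1/2$ for $|\theta|\le\theta_1=1/(32n_0MH)$. The probability is thus at least $\theta_1-B^{-2T}$. This is positive, because $\theta_1\ge B^{-T-O(1)}$. ∎

## Appendix B. A sparse matrix for the chain

*Proof of Lemma 5.*

**Coordinates.** For a unit vector $x$, write $\Pi x=\sum_c\xi_cE_c$ and $s_c=\xi_c^2$. Give the second summand of $\mathcal H\oplus\mathcal H$ the label $\bot$, and put $s_\bot=\|(1-\Pi)x\|^2$. Then $s$ is a probability vector.

Choose a smooth cutoff $0\le\vartheta(s)\le1$ whose derivatives up to order three are $\mathrm{poly}$. It equals one if $s_0\ge1/2$ and $B^2s_c\in[1/2,2]$ for all other reference labels. It vanishes unless $s_0\ge1/4$ and $B^2s_c\in[1/4,4]$ for all those labels.

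The function $\tilde F=\vartheta F+1-\vartheta$ is at least $\min(F,1)$, and it equals $F$ near the region $\rho\le1/100$. So it suffices to approximate $\tilde F$. Substituting $u_0=\xi_0/\omega_0$ and expanding the squares $d_t^2$ gives
$$\tilde F=h(s)+\sum_{a\ne b}\xi_a\xi_b\,h_{ab}(s).\tag{7}$$
Here $a$ and $b$ are chain labels or $0$. The functions $h$ and $h_{ab}$ do not depend on $X$, and their derivatives up to order three are $\mathrm{poly}$ on the unit cube.

**Balancing the charge.** Let $\bar s$ be a probability vector with $h_{ab}(\bar s)\ne0$. We claim that there is an integer vector $\mathbf m$ with $\|\mathbf m\|_1\le\mathrm{poly}$ and $m_\bot=0$, supported on labels with $\bar s_c\ge1/\mathrm{poly}$, such that
$$\tau_b-\tau_a=2\sum_cm_c\tau_c,\qquad\sum_cm_c=0,\qquad\frac1{\mathrm{poly}}\le\prod_c\bar s_c^{\,m_c}\le\mathrm{poly}.\tag{8}$$

Since $\vartheta(\bar s)\ne0$, all reference labels may be used. Put $q_0=0$. If $a,b\in L_1\cup\{0\}$, take $S=\emptyset$. Otherwise $a,b\in L_{t-1}\cup L_t$ for some $t$ with $\sigma_t>8$, where $\sigma_t$ is evaluated at $\bar s$. One of these two levels then has $Z>4\varepsilon$. If $j$ of its labels have $\bar s_c>\varepsilon^2/n$, the Cauchy–Schwarz inequality gives $Z\le\sqrt2\,\varepsilon+\sqrt{j/n}$. Hence $j>2n_0$. Let $S$ consist of $n_0$ such labels.

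In both cases we can write
$$q_b-q_a=m_{w_0}+2\sum_{c\in S}m_cq_c$$
with integer coefficients of size $\mathrm{poly}$. In the first case this holds because $|q_b-q_a|\le2B$. In the second, apply Lemma 1 to $\lfloor(q_b-q_a)/2\rfloor$.

The integer vector
$$v=\tfrac12(\tau_b-\tau_a)-m_{w_0}\tau_{w_0}-\sum_{c\in S}m_c\tau_c$$
has charge zero. The equation $v=\sum_{i\ge1}m_{w_i}\tau_{w_i}$ reads
$$v_0=2m_{w_1},\qquad v_i=m_{w_i}+2m_{w_{i+1}}\quad(1\le i\le J),$$
with $m_{w_{J+1}}=0$. Solving downward from $i=J$ gives integers, and the equation for $v_0$ follows from $q(v)=0$. Reading the same equations upward gives $|m_{w_i}|\le\|v\|_\infty$. This proves the first condition in (8).

The second condition fixes $m_0+m_{0'}$. Moving one unit between $m_0$ and $m_{0'}$ changes the product in (8) by the factor $\bar s_0/\bar s_{0'}\in[2,\mathrm{poly}]$. So $\mathrm{poly}$ such moves achieve the third condition. This proves the claim.

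**The matrix.** Let $p=2P+1$, where $P=\mathrm{poly}$ is sufficiently large. Divide the $p$ tensor factors into one leading factor and two samples of $P$ factors each. Every basis vector has a string of labels in each sample. Let $\mathsf N(\mathbf k)$ be the number of strings whose vector of label counts is $\mathbf k$.

For the term $h$ in (7), use the diagonal matrix $h(\mathbf k/P)$, where $\mathbf k$ is the count vector of the first sample.

For a pair $a\ne b$, consider each string in the first sample whose counts satisfy $h_{ab}(\mathbf k/P)\ne0$. Fix $\mathbf m$ as in (8) for $\bar s=\mathbf k/P$. For each count vector $\mathbf l$ with $\|\mathbf l-\mathbf k\|_\infty\le P^{2/3}$, the vectors $\mathbf l\pm\mathbf m$ are valid counts. Choose a matching of size
$$\mathsf N_{\min}=\min\{\mathsf N(\mathbf l+\mathbf m),\mathsf N(\mathbf l-\mathbf m)\}$$
between the strings with counts $\mathbf l+\mathbf m$ and those with counts $\mathbf l-\mathbf m$.

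For each matched pair, consider two blocks. One has leading label $a$ and the first string of the pair in the second sample. The other has leading label $b$ and the second string there. By (8), the two blocks contain equally many tensor factors for each $e_i$, and equally many factors labeled $\bot$. Map the first block to the second by a permutation of tensor factors that respects these kinds. Act as the identity on the first sample, and give this map the weight
$$h_{ab}(\mathbf k/P)\,\frac{\mathsf N(\mathbf l)}{\mathsf N_{\min}} .$$

These weights are $\mathrm{poly}$. Indeed, $k_c\ge P/\mathrm{poly}$ on the support of $\mathbf m$, so for large $P$
$$\frac{\mathsf N(\mathbf l)}{\mathsf N(\mathbf l\pm\mathbf m)}=\prod_c\frac{(l_c\pm m_c)!}{l_c!}\le2\prod_ck_c^{\pm m_c}\le\mathrm{poly},$$
by the last two conditions in (8).

For fixed $a$ and $b$, there is at most one nonzero entry in each row and column. The first sample determines $\mathbf m$, and the second then determines $\mathbf l$ and the matched string. Let $A_0$ be the symmetric part of the sum of all these matrices. Its sparsity and norm are $\mathrm{poly}$, and it does not depend on $X$ or $\beta$.

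**Approximation.** On the vector $(Rx)^{\otimes p}$, each permutation above has matrix element $\xi_a\xi_b\,s^{\mathbf k}s^{\mathbf l}$. Therefore
$$f_1=\mathbb E\,h(\mathbf k/P)+\sum_{a\ne b}\xi_a\xi_b\,\mathbb E\Big[h_{ab}(\mathbf k/P)\,\mathbf 1\{\|\mathbf l-\mathbf k\|_\infty\le P^{2/3}\}\Big],$$
where $\mathbf k$ and $\mathbf l$ are independent multinomial vectors with parameters $P$ and $s$.

By Hoeffding's inequality, removing the indicator changes $f_1$ by at most $\mathrm{poly}\cdot e^{-P^{1/3}/2}$ on the whole sphere. On a great circle this change is a trigonometric polynomial of degree at most $2p$. Bernstein's inequality bounds its second derivative by $4p^2$ times the same quantity.

What remains are the Bernstein polynomials $\mathcal Bh(s)=\mathbb E\,h(\mathbf k/P)$, and likewise for $h_{ab}$. Let $\Delta_c$ be the forward difference with step $1/P$ in coordinate $c$. For a direction $v$ with $\sum_cv_c=0$,
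$$\partial_v\mathcal Bh=P\sum_cv_c\,\mathbb E\,\Delta_ch(\mathbf k_1/P),\qquad\partial_v^2\mathcal Bh=P(P-1)\sum_{c,c'}v_cv_{c'}\,\mathbb E\,\Delta_c\Delta_{c'}h(\mathbf k_2/P).$$
Here $\mathbf k_j$ is multinomial with $P-j$ trials. Each coordinate of $\mathbf k_j/P$ has mean deviation $O(P^{-1/2})$ from $s$. So the values and the first two derivatives on the simplex differ from those of $h$ by at most $\mathrm{poly}/\sqrt P$, with a numerator independent of $P$.

Along a great circle, $\xi$ and $s$ have bounded first and second derivatives. A sufficiently large $P=\mathrm{poly}$ therefore makes the total error at most $\eta$. ∎

## Appendix C. Queries to the classical input

*Proof of Lemma 2.* For $i\ge1$, the vectors
$$D^{-1/2}\sum_j(-1)^{r\cdot j}|j,\,j+r',\,j+r''\rangle$$
form an orthonormal basis, obtained from the computational basis by Hadamard and CNOT gates. In this basis, $E_{w_i}$ has coefficients $D^{-3/2}g_\ell$, apart from the component with $r'=0$. That component has norm $D^{-1/2}$. Given $e_{i-1}$, each nonzero $g_\ell$ is a sum of independent signs with total variance one. Hence $\mathbb Eg_\ell^6\le15$.

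Query $\beta$ on the uniform superposition of the indices $(\ell,z)$ belonging to $i$. Apply Hadamard gates to $z$, and change basis as above. The component with $z=0$ is a vector $v_i$ satisfying
$$\mathbb E\|v_i/\gamma-E_{w_i}\|^2=O\big(\gamma^4+1/(\gamma^2D)\big).$$
The same holds for $i=0$, without the change of basis. By Markov's inequality, all these errors are at most $\gamma$ except with probability $O(J\gamma^2+J/(\gamma^4D))=o(1)$.

Choose $\gamma=\sin(\pi/(4m+2))$ for an integer $m$. Then $m$ rounds of amplitude amplification [24] prepare $E_{w_i}$, including its sign, with error $O(\gamma)$. Controlled preparations give $\omega$, and hence a block encoding of $\omega\omega^{\mathsf T}$.

Next, prepare $E_{w_i}$ in an ancilla, swap its last factor with a data register, and undo the preparation. This block-encodes $e_ie_i^{\mathsf T}$. Tensor products give $E_aE_a^{\mathsf T}$. Controlling on the label, with the reference labels treated together, gives a block encoding of $\Pi$ with normalization one.

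Apply this block encoding, flip a flag unless all its ancillas are zero, and apply its inverse. For exact preparations this is the required map, because $\Pi$ is a projector. The total error is $\mathrm{poly}\cdot\gamma$, which is at most $\zeta$ for a suitable $\gamma=1/\mathrm{poly}$. ∎

*Proof of Lemma 3.* Let the algorithm make $Q\le B^{T/4}$ queries, and defer all its measurements.

**Purification.** Give each sign $\beta_{\ell,z}$ its own qubit, initially $|0\rangle$. Replace the sign by the observable
$$\sin(\gamma g_\ell)\,\sigma^z+\cos(\gamma g_\ell)\,\sigma^x=\sigma^xe^{-\mathrm i\gamma g_\ell\sigma^y}$$
on that qubit. These observables commute and have the correct joint distribution. So the reduced state of the algorithm is its average over $\beta$ given $X$. Up to a gate independent of $X$, a query is now evolution for time $\gamma$ under
$$H=\sum_{\ell,z}|\ell,z\rangle\langle\ell,z|\otimes g_\ell\,\sigma^y_{\ell,z}.$$

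The joint state is a unit vector $\Psi(X)$ for each $X$. We use the $L^2$ norm over $X$ and the expansion
$$\Psi=\sum_S\Psi_S\prod_{(i,j)\in S}X_{i,j}.$$
Let $\mathcal N$ multiply $\Psi_S$ by $|S|$. Let $U$ multiply it by $\exp\big(\mathrm i\theta\sum_{(i,j)\in S}(-2)^i\big)$. Both operators commute with gates independent of $X$, and initially $U\Psi=\Psi$.

**The degree stays small.** If $\Psi^{ij}$ denotes $\Psi$ with the sign $X_{i,j}$ flipped, then
$$\|\mathcal N^{1/2}\Psi\|^2=\tfrac14\sum_{i,j}\|\Psi-\Psi^{ij}\|^2.\tag{9}$$
For each $\ell$, formula (1) gives $\sum_{i,j}|g_\ell-g_\ell^{ij}|^2\le20$ pointwise. The same bound holds for $g_\ell=X_{0,j}$. By the triangle inequality in (9), evolution for time $s$ increases $\|\mathcal N^{1/2}\Psi\|$ by at most $\sqrt5\,s$. Hence $\|\mathcal N^{1/2}\Psi\|\le Q$ throughout the algorithm.

**The symmetry is nearly conserved.** For $g_\ell=X_{0,j}$ we have $\|U^\dagger g_\ell U-g_\ell\|\le|\theta|$.

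In (1), each summand maps a set $S$ to its symmetric difference $S'$ with a triple of variables. The triple has total charge zero. If it is contained in $S$ or disjoint from $S$, the transition commutes with $U$. Otherwise the triple meets both $S$ and $S'$.

For fixed $\ell$, each variable lies in at most two triples. So at most $2|S|$ triples meet $S$, and at most $2|S'|$ meet $S'$. The Cauchy–Schwarz inequality gives, for any vectors $\Psi_1$ and $\Psi_2$,
$$\big|\langle\Psi_1|(U^\dagger g_\ell U-g_\ell)|\Psi_2\rangle\big|\le4D^{-1/2}\,\|\mathcal N^{1/2}\Psi_1\|\,\|\mathcal N^{1/2}\Psi_2\|.\tag{10}$$

During a query, the derivative of $\langle\Psi|U|\Psi\rangle$ is $\mathrm i\langle U^\dagger\Psi|(U^\dagger HU-H)|\Psi\rangle$. Summing over the orthogonal query indices bounds its modulus by $|\theta|+4Q^2/\sqrt D$. The final state therefore satisfies
$$\|U\Psi-\Psi\|^2\le2Q\big(|\theta|+4Q^2/\sqrt D\big).\tag{11}$$
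Take $\theta=\pi/(2q_a)$. Since $q_a\ge B^{T/2}$, we obtain $\|U\Psi-\Psi\|=O(B^{-T/8})$.

**The output.** Define the isometry $\mathcal E_i\Xi=e_i\otimes\Xi$. Its part that adds a variable to $S$ acquires the phase $e^{\mathrm i\theta(-2)^i}$ under $U$. Its part that removes a variable has norm at most $D^{-1/2}\|\mathcal N^{1/2}\Xi\|$ when applied to $\Xi$. Thus
$$\|U\mathcal E_i\Xi-e^{\mathrm i\theta(-2)^i}\mathcal E_iU\Xi\|\le2D^{-1/2}\|\mathcal N^{1/2}\Xi\|.$$
By (9), we also have $\|\mathcal N^{1/2}\mathcal E_i\Xi\|\le\|\mathcal N^{1/2}\Xi\|+\|\Xi\|$.

Let $\Xi_0$ and $\Xi_a$ be the components of the final state whose output register lies in $\mathcal H_0$ and $\mathcal H_a$. The map $\mathcal E_a\Xi=E_a\otimes\Xi$ is a product of $O(J)$ maps $\mathcal E_i$. Their phases multiply to $e^{2\mathrm i\theta q_a}=-1$. Telescoping gives
$$\|U\mathcal E_a\Xi_0+\mathcal E_aU\Xi_0\|=O\big(J(Q+J)/\sqrt D\big).$$
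The quantity to be bounded is $I=\langle\mathcal E_a\Xi_0|\Xi_a\rangle$. By the last estimate and (11),
$$I=\langle U\mathcal E_a\Xi_0|U\Xi_a\rangle=-I+O(B^{-T/8}).$$
This proves the lemma. ∎

**The hidden sign of Section 5.** Let $\Psi^\pm$ and $H^\pm$ be the states and generators for $\varsigma=\pm1$, and take $\theta=\pi/(2B^T)$. The degree bound is unchanged. In (6), adding or removing both variables of a pair acquires the phase $-1$ under $U$. This cancels the change in $\varsigma$. The remaining transitions obey the bound (10). Differentiating $\langle\Psi^-|U|\Psi^+\rangle$ as above therefore gives $\|U\Psi^+-\Psi^-\|=o(1)$. The operator $U$ does not act on the registers of the algorithm. So the two average output states are at trace distance $o(1)$.

## References

[1] A. W. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103, 150502, 2009.

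[2] P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione and S. Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. arXiv:1612.01789.

[3] S. K. Leyton and T. J. Osborne. A quantum algorithm to solve nonlinear differential equations. arXiv:0812.4423.

[4] N. A. Nghiem. Simple quantum gradient descent without coherent oracle access. arXiv:2412.18309.

[5] M. Deiml and D. Peterseim. Nonlinear quantum computation by amplified encodings. arXiv:2411.16435.

[6] I. Kerenidis and A. Prakash. Quantum gradient descent for linear systems and least squares. arXiv:1704.04992.

[7] J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs. Efficient quantum algorithm for dissipative nonlinear differential equations. *PNAS* 118, e2026805118, 2021.

[8] D. S. Abrams and S. Lloyd. Nonlinear quantum mechanics implies polynomial-time solution for NP-complete and #P problems. *Phys. Rev. Lett.* 81, 3992, 1998.

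[9] A. M. Childs and J. Young. Optimal state discrimination and unstructured search in nonlinear quantum mechanics. *Phys. Rev. A* 93, 022314, 2016.

[10] D. Lewis, S. Eidenbenz, B. Nadiga and Y. Subaşı. Limitations for quantum algorithms to solve turbulent and chaotic systems. *Quantum* 8, 1509, 2024.

[11] N. Brüstle and N. Wiebe. Quantum and classical algorithms for nonlinear unitary dynamics. arXiv:2407.07685.

[12] S. Bravyi, A. Byrne, M. Zayats, S. Zhuk and A. Zlokapa. Noise-induced quantum advantage in nonlinear differential equations. arXiv:2612.04638.

[13] A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. arXiv:2010.01801.

[14] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

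[16] S. D. Bartlett, T. Rudolph and R. W. Spekkens. Reference frames, superselection rules, and quantum information. *Rev. Mod. Phys.* 79, 555, 2007.

[17] Z. Brakerski and O. Shmueli. (Pseudo) random quantum states with binary phase. *TCC*, 2019.

[18] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

[19] J. Bostanci, J. Haferkamp, C. Nirkhe and M. Zhandry. Separating QMA from QCMA with a classical oracle. arXiv:2511.09551.

[20] S. Irani, A. Natarajan, C. Nirkhe, S. Rao and H. Yuen. Quantum search-to-decision reductions and the state synthesis problem. *CCC*, 2022.

[21] A. Kitaev, A. Shen and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[22] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 697, 2006.

[23] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

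[24] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 53, 2002.
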